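# Minimax Estimation of Quantum States under Hockey-stick Divergence

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study estimation under the hockey-stick divergence $E_\gamma$ when the basis carrying the distribution is also unknown, that is, from $n$ copies of a $d$-dimensional quantum state. We determine the minimax risk up to an additive $O(\gamma^{-1/6})$, uniformly in $n$ and $d$. For $1\ll\gamma\ll d$ there is a phase transition at $n=d^2/\gamma$. With $n\sim\alpha d^2/\gamma$, the risk tends to $(1-\sqrt\alpha)^2$ if $\alpha\le1$, and equals $e^{-(\alpha-1-\log\alpha+o(1))d}$ if $\alpha>1$. For fixed $d$ and $\gamma$, the risk has exact order $n^{d-3}F^n$, where $F$ is the fidelity between coins of biases $1/d$ and $\gamma/d$. Add-constant estimators attain these rates, and the lower bounds hold for all collective measurements.

## 1 Introduction

The hockey-stick divergence (HS) measures the mass that an estimate fails to cover after being inflated by a factor $\gamma$. Ueno and Wolfer (2026) introduced it as a loss for estimating a distribution on $d$ symbols. For $1<\gamma<d$, they placed the minimax risk between
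$$\frac{d}{n+d}\Big(1-\frac\gamma d\Big)^{n+d}\qquad\text{and}\qquad \exp\Big(-\frac{n(\gamma-1)^2}{2\gamma d}\Big).\tag{1}$$
Their estimator spreads the spare mass evenly over the alphabet, and a Chernoff bound shows that each symbol is covered.

This argument uses the fact that there are only $d$ known directions in which coverage can fail. What happens if the directions are unknown? A distribution on an unknown orthonormal basis is a quantum state, and an estimate of it must cover a continuum of directions with the same spare mass. HS extends to states (Sharma and Warsi, 2012), and the extension underlies quantum differential privacy (Hirche et al., 2023). To our knowledge, its minimax risk has not been studied.

State estimation is well understood under trace distance and fidelity (O'Donnell and Wright, 2016; Haah et al., 2017; Pelecanos et al., 2025), and so are its large deviations (Hayashi, 1998; Keyl, 2006; Grootveld et al., 2026). The work closest to our question is that of Pelecanos et al. (2026), who bound the error in all directions simultaneously, relative to the mass of each direction. Bounds of that kind show that $O(\gamma d^2/(\gamma-1)^2)$ copies suffice for coverage, and we claim no novelty for this order. They do not give the value of the risk, the location of a threshold, or the optimal rate of decay.

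We determine the value and the threshold for large $\gamma$, and the rate of decay for every $\gamma$.

## 2 Notation and background

A state is a positive semidefinite $d\times d$ complex matrix of unit trace. Inequalities between matrices refer to the semidefinite order. The operator, Frobenius and trace norms are $\|\cdot\|$, $\|\cdot\|_2$ and $\|\cdot\|_1$. For Hermitian $X$, the quantity
$$\operatorname{tr}X_+=\max_{0\le Q\le I}\operatorname{tr}QX\tag{2}$$
is convex, subadditive and monotone in $X$. The HS divergence is $E_\gamma(\rho\|\sigma)=\operatorname{tr}(\rho-\gamma\sigma)_+\in[0,1]$. It vanishes exactly when $\rho\le\gamma\sigma$, and it is the classical divergence when $\rho$ and $\sigma$ commute.

An estimator is any measurement (POVM) on $\rho^{\otimes n}$ whose outcome is a state $\sigma$. The minimax risk is
$$R_\gamma(d,n)=\inf_{\text{estimators}}\ \sup_\rho\ \mathbb E\,E_\gamma(\rho\|\sigma).$$
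An *add-constant* estimator has the form $\beta\hat\rho+(1-\beta)I/d$, where $\hat\rho$ is a preliminary estimate and $\beta\in[0,1]$. If $\gamma\ge d$, then $I/d$ has zero loss, so we assume $1<\gamma<d$ throughout. The results are stated in terms of
$$\Psi=\max_{r\in\{0,1,\dots,d\}}\Big(\frac{rd}{n+rd}-\frac{r\gamma}{d}\Big),\qquad F=\Big(\frac{\sqrt\gamma+\sqrt{(d-1)(d-\gamma)}}{d}\Big)^2 .$$
Note that $\Psi=0$ when $n\ge d^2/\gamma$.

We write $dx$ for the uniform probability measure on the unit sphere of $\mathbb C^d$. For a unit vector $v$, the set $\{x:1-|v^*x|^2\le y\}$ has measure $y^{d-1}$. The measurement of Hayashi (1998) is the POVM $\binom{n+d-1}{n}(\phi\phi^*)^{\otimes n}d\phi$ on the symmetric subspace. On a pure state $\psi\psi^*$, its outcome satisfies $1-|\phi^*\psi|^2\sim\mathrm{Beta}(d-1,n+1)$.

A standard Gaussian matrix has independent complex Gaussian entries with $\mathbb E|G_{ij}|^2=1$. Gamma laws have unit scale. The letter $C$ denotes a universal constant unless stated otherwise.

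## 3 Main contributions

### 3.1 Upper Bounds

**Theorem 3.1.** *Let $n\ge1$ and $1<\gamma<d$. Add-constant estimators achieve the following bounds.*

*(a)* $R_\gamma(d,n)\le\exp\big(4d-\frac{n(\gamma-1)^2}{8\gamma d}\big)$.

*(b)* $R_\gamma(d,n)\le C_{d,\gamma}\,n^{d-3}F^n$, *where $C_{d,\gamma}$ depends only on $d$ and $\gamma$.*

*(c)* $R_\gamma(d,n)\le\Psi+C\gamma^{-1/6}$.

*Proof sketch.* We use a measurement whose outcome has an explicit Laplace transform. This gives a Chernoff bound in each direction, and averaging these bounds over the sphere gives (a) and (b). For (c), we show that the part of $\rho$ not covered by a multiple of the outcome has eigenvalues at most about $dp_i/(np_i+d)$, where $p_i$ are the eigenvalues of $\rho$. The added constant covers $\gamma/d$ of each. See Section 4.1. ∎

### 3.2 Lower Bounds

**Theorem 3.2.** *Let $n\ge1$ and $1<\gamma<d$.*

*(a)* $R_\gamma(d,n)\ge\Psi-\frac1{2\sqrt{n+d}}$.

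*(b) Over the class of pure states, Hayashi's measurement followed by $\beta\phi\phi^*+(1-\beta)I/d$ is exactly minimax for some $\beta\in[0,1]$. The minimax risk over pure states, and hence $R_\gamma(d,n)$, is at least*
$$\frac1d\,\mathbb E\Big[\Big(\big(\sqrt{1-B}+\sqrt{(d-1)B}\big)^2-\gamma\Big)_+\Big],\qquad B\sim\mathrm{Beta}(d-1,n+1).\tag{3}$$

Together, the two theorems locate the transition and give the risk on both sides of it.

**Corollary 3.1.** *Suppose that $\gamma\to\infty$, $\gamma/d\to0$ and $n\gamma/d^2\to\alpha\in(0,\infty)$. Then*
$$R_\gamma(d,n)=\begin{cases}(1-\sqrt\alpha)^2+o(1),&\alpha\le1,\\[2pt] \exp\big(-(\alpha-1-\log\alpha+o(1))\,d\big),&\alpha>1.\end{cases}$$

**Corollary 3.2.** *For fixed $1<\gamma<d$ and $n\to\infty$, we have $R_\gamma(d,n)=\Theta(n^{d-3}F^n)$. The same holds for the minimax risk over pure states.*

*Proof sketch.* Ueno and Wolfer bound a Bayes risk by comparing the posterior of each symbol with that of an unobserved symbol. We follow their idea. For pure states, symmetry reduces every measurement to Dirichlet posteriors, which can be compared directly. For mixed states, the comparison comes from a Gaussian correlation inequality for plurisubharmonic functions. See Section 4.2. ∎

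**Remark 3.1.** The exponent $-\log F$ is the Rényi divergence of order $1/2$ between $\mathrm{Bernoulli}(1/d)$ and $\mathrm{Bernoulli}(\gamma/d)$. As $\gamma\downarrow1$, it is asymptotic to $(\gamma-1)^2/(4(d-1))$. For $d\ge3$ this is smaller than the exponent of the upper bound in (1), so not knowing the basis has a cost even at the exponential scale.

Knowing that the state is pure, on the other hand, improves the risk for large $n$ only by a bounded factor. It also leaves the exponent in Corollary 3.1 unchanged, although pure states have $2d-2$ parameters rather than $d^2-1$.

**Remark 3.2 (Discussion on tightness).** Let $\gamma$ be fixed, $d\to\infty$ and $n/d^2\to c>0$. Then $dB\to1/c$ in probability, so (3) gives a risk of order at least $1/d$ when $c<(\sqrt\gamma-1)^{-2}$. By Theorem 3.1(a), the risk is exponentially small in $d$ when $c>32\gamma/(\gamma-1)^2$. For bounded $\gamma$, we therefore locate the change from polynomial to exponential risk only up to a constant factor. Its exact location in that case remains open.

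## 4 Proofs

### 4.1 Proof of Theorem 3.1

Our measurement is an unnormalized Gaussian version of the quasi-purification of Pelecanos et al. (2025), followed by Hayashi's measurement. A Gaussian joint measurement also appears in Nayak and Zhou (2026). We derive the properties that we need.

**Lemma 4.1.** *There is a measurement on $\rho^{\otimes n}$, with outcome an integer $\ell\in\{1,\dots,d\}$ and a matrix $W\ge0$, that has the following properties. For $\ell\le k\le d$, put $W_k=W+\sum_{j=\ell+1}^kg_jg_j^*$ with independent standard Gaussian vectors $g_j$, and put $\hat\rho_k=W_k/\operatorname{tr}W_k$.*

*(i) For $k\le d$, $\Theta\ge0$ and $\Xi=(I+\Theta)^{-1}$,*
$$\mathbb E\big[\mathbf 1\{\ell\le k\}e^{-\operatorname{tr}\Theta W_k}\big]\le(\det\Xi)^k(\operatorname{tr}\Xi\rho)^n,$$
*with equality when $k=d$.*

*(ii) Given any value of $\ell\le k$, the trace of $W_k$ is $\mathrm{Gamma}(n+dk)$ and is independent of $\hat\rho_k$.*

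*(iii) For every integer $k\ge1$, $\mathbb P(\ell\ge k)\le(e^2n/k^2)^k$.*

*Proof.* Let $\Pi_\lambda$ be the Schur–Weyl projectors on $(\mathbb C^d)^{\otimes n}$, indexed by partitions $\lambda$ of $n$ with $\ell(\lambda)\le d$ rows. They sum to the identity and commute with every $X^{\otimes n}$. The range of each is irreducible under the joint action of unitaries and permutations.

Let $\nu_k$ be the law of $GG^*$ for a standard Gaussian $d\times k$ matrix $G$. By Schur's lemma, $\int\Pi_\lambda w^{\otimes n}\nu_k(dw)=c_{\lambda,k}\Pi_\lambda$. Here $c_{\lambda,k}>0$ for $k\ge\ell(\lambda)$, because the Schur polynomial $s_\lambda$ is positive at positive semidefinite matrices of rank at least $\ell(\lambda)$. Substituting $G\mapsto\Xi^{1/2}G$ gives
$$\int e^{-\operatorname{tr}\Theta w}\,\Pi_\lambda w^{\otimes n}\,\nu_k(dw)=c_{\lambda,k}(\det\Xi)^k\,\Pi_\lambda\Xi^{\otimes n}.\tag{4}$$

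Measure with the POVM $c_{\lambda,\ell(\lambda)}^{-1}\Pi_\lambda w^{\otimes n}\nu_{\ell(\lambda)}(dw)$, call the outcome $(\lambda,W)$, and set $\ell=\ell(\lambda)$. Each added term $g_jg_j^*$ multiplies the Laplace transform by $\det\Xi$. Thus, for $k\ge\ell(\lambda)$,
$$\mathbb E\big[\mathbf 1\{\text{outcome }\lambda\}e^{-\operatorname{tr}\Theta W_k}\big]=(\det\Xi)^k\operatorname{tr}\big(\Pi_\lambda(\Xi\rho)^{\otimes n}\big).$$
The traces on the right are nonnegative, and their sum over all $\lambda$ is $(\operatorname{tr}\Xi\rho)^n$. This proves (i).

Comparing with (4), the law of $W_k$ given $\lambda$ is proportional to $\operatorname{tr}(\Pi_\lambda(w\rho)^{\otimes n})\nu_k(dw)$. This density is homogeneous of degree $n$ in $w$, so polar coordinates give (ii).

By the RSK correspondence, $\ell$ has the law of the length of the longest strictly decreasing subsequence of $n$ independent letters drawn from the spectrum of $\rho$ (see O'Donnell and Wright, 2016). A union bound gives $\mathbb P(\ell\ge k)\le\binom nk/k!$, which implies (iii). ∎

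Next we combine Chernoff bounds over directions by the method of mixtures (de la Peña et al., 2009). Fix $k\le d$ and $\theta>0$, and set
$$\eta=\frac\theta{1+\theta},\qquad N=n+dk,\qquad\kappa=\frac{n\eta}{1-\eta\gamma/d},\qquad a=\frac{N\theta}{\kappa(1+\theta/d)},$$
$$M=\frac{(1+\theta/d)^N(1-\eta\gamma/d)^n}{(1+\theta)^k}\le\exp\Big(k\theta-\frac nd(\eta\gamma-\theta)\Big).\tag{5}$$
On the event $\ell\le k$, let $A=a\hat\rho_k+(\gamma-a)I/d$ and $H=\rho-A$. The estimator outputs $A/\gamma$ if $\ell\le k$ and $A\ge0$, and outputs $I/d$ otherwise.

**Lemma 4.2.** *For $0<y\le1-1/d$, the risk of this estimator is at most*
$$M\,y^{1-d}\exp\Big(\frac{\kappa(\gamma-1)y}{d-1}\Big)+\mathbb P(\ell>k).$$

*Proof.* For a unit vector $x$, write $s=x^*\hat\rho_kx$ and $t=x^*\rho x$, and define
$$L_x=(1+\theta)^k(1+\theta s)^{-N}(1-\eta t)^{-n}.$$
Apply Lemma 4.1(i) with $\Theta=\theta xx^*$, and integrate out the trace using (ii). This gives $\mathbb E[\mathbf 1\{\ell\le k\}L_x]\le1$, with equality for $k=d$.

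The function $\log L_x$ is the sum of a convex function of $s$ and an $n\eta^2$-strongly convex function of $t$. Also $x^*Hx=(t-\gamma/d)-a(s-1/d)$. Expanding at $(s,t)=(1/d,\gamma/d)$ therefore gives
$$L_x\ge M^{-1}\exp\Big(\kappa\,x^*Hx+\frac{n\eta^2}2\Big(t-\frac\gamma d\Big)^2\Big).\tag{6}$$

Suppose that $\ell\le k$ and the loss is positive. Then $H$ has an eigenvalue $\mu>0$, with unit eigenvector $v$. Let $x$ be uniform and $\xi=1-|v^*x|^2$. Since $\operatorname{tr}H=1-\gamma$, the conditional mean of $x^*Hx$ given $\xi$ is
$$\mu\Big(1-\frac{d\,\xi}{d-1}\Big)-\frac{\gamma-1}{d-1}\,\xi .$$
For $\xi\le y$ this is at least $-(\gamma-1)y/(d-1)$. By (6) and Jensen's inequality,
$$\int L_x\,dx\ge M^{-1}y^{d-1}e^{-\kappa(\gamma-1)y/(d-1)}.$$
Markov's inequality bounds the probability of this event, and the loss is at most one. ∎

**Proof of (a).** Put $u=n(\gamma-1)^2/(\gamma d)$. We may assume $u\ge32d$, since otherwise the bound exceeds one. Take $k=d$ and $\theta=(\gamma-1)/(\gamma+1)$, so that $\eta=(\gamma-1)/(2\gamma)$. Then $a\le(1+d^2/n)(1+\theta)\le\gamma$, so the estimator is add-constant.

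By (5), $M\le e^{d-u/4}$. Moreover $\kappa\le2n\eta$, so $\kappa(\gamma-1)/(d-1)\le2u$. Lemma 4.2 with $y=1/16$ bounds the risk by $(16e)^de^{-u/8}\le e^{4d-u/8}$. ∎

**Proof of (b).** In this proof, constants may depend on $d$ and $\gamma$ but not on $\rho$ or $n$, and we may assume that $n$ is large. Take $k=d$ and $1+\theta=\sqrt{\gamma(d-1)/(d-\gamma)}$. Direct substitution gives
$$(1+\theta/d)(1-\eta\gamma/d)=F,\qquad a=(1+d^2/n)\,a_0,\qquad a_0=\sqrt{\gamma(d-\gamma)/(d-1)}<\gamma .$$
Thus $M\le CF^n$, $\kappa$ is a constant multiple of $n$, and $0\le A\le\gamma I$.

Let $\mu$ be the top eigenvalue of $H$, with unit eigenvector $v$. Since $\|H\|\le\gamma$, we have $x^*Hx\ge\mu-1/n$ whenever $1-|v^*x|^2\le1/(2\gamma n)$. Hence
$$\operatorname{tr}H_+\le d\mu_+\le Cn^{d-1}\int(x^*Hx+1/n)_+\,dx.\tag{7}$$
Fix $x$ and put $h=x^*Hx$. Let $\tilde{\mathbb P}$ be the probability measure with density $L_x$ with respect to $\mathbb P$. By (6),
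$$\mathbb E(h+1/n)_+\le Me^{-n\eta^2(t-\gamma/d)^2/2}\,\tilde{\mathbb E}\varphi(h),\qquad\varphi(h)=(h+1/n)_+e^{-\kappa h}.\tag{8}$$

We bound the density of $h$ under $\tilde{\mathbb P}$. Apply Lemma 4.1(i) with $\Theta=\theta_1xx^*+\theta_2(I-xx^*)$. It shows that, conditionally on a variable $J\sim\mathrm{Binomial}(n,t)$, the quantities $x^*W_dx$ and $\operatorname{tr}W_d-x^*W_dx$ are independent Gamma variables of shapes $d+J$ and $N-d-J$. So under $\mathbb P$, the law of $s$ is a mixture of the laws $\mathrm{Beta}(i,N-i)$.

A change of variables shows that under $\tilde{\mathbb P}$, the law of $(1+\theta)s/(1+\theta s)$ is a mixture of the same laws, with different weights. The density of $\mathrm{Beta}(i,N-i)$ at $z$ is
$$(N-1)\,\mathbb P\big(\mathrm{Binomial}(N-2,z)=i-1\big)\le C\sqrt{N/(z(1-z))}.$$
Let $\tau=\min\{a_0/(4d),(\gamma-1)/(2d)\}$, and suppose that $|t-\gamma/d|\le\tau$. Then $|h|\le\tau$ forces $|s-1/d|\le1/(2d)$, so the density of $h$ on $[-\tau,\tau]$ is at most $C\sqrt n$. We have $\int\varphi\le Cn^{-2}$, and $\varphi$ is exponentially small in $n$ outside $[-\tau,\tau]$. Therefore $\tilde{\mathbb E}\varphi(h)\le Cn^{-3/2}$.

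It remains to integrate (8) over $x$. Since $\varphi\le C$, the directions with $|t-\gamma/d|>\tau$ contribute at most $CMe^{-n\eta^2\tau^2/2}$. If any other direction exists, then the extreme eigenvalues of $\rho$ differ by at least $\gamma/d-\tau-1/d\ge\tau$. In an eigenbasis of $\rho$, we have $t=\sum_ip_i|x_i|^2$, with $(|x_i|^2)$ uniform on the simplex. Integrating first along the edge direction that joins the two extreme coordinates shows that $t$ has density at most $C$. These directions therefore contribute at most $CMn^{-1/2}n^{-3/2}$.

By (7), the risk is at most $Cn^{d-3}F^n$. ∎

**Proof of (c).** Put $\varepsilon=\gamma^{-1/6}$. We may assume that $\varepsilon$ is smaller than a suitable universal constant.

If $n>\lceil d^2/\gamma\rceil$, we discard the extra copies, which leaves $\Psi=0$ unchanged. If $n\le\varepsilon^2d^2/\gamma$, we output $I/d$, whose loss is at most $1-\gamma/d$. This suffices, because taking $r=\lceil\sqrt{n/\gamma}\,\rceil$ gives
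$$\Psi\ge1-\frac n{rd}-\frac{r\gamma}d\ge1-\frac\gamma d-2\varepsilon .$$
Recalling that $d>\gamma$, we may thus assume
$$\varepsilon^8d^2\le n\le2\varepsilon^6d^2,\qquad d\ge\varepsilon^{-6},\qquad n\ge\varepsilon^{-4}.\tag{9}$$

For the analysis, write $\rho=\operatorname{diag}(p_1,\dots,p_d)$ in decreasing order. Let $P$ project onto the coordinates with $p_i>\varepsilon\gamma/d$. Its rank $r$ is at most $\varepsilon^5d$. Define
$$S=n\rho+dI,\qquad D=P\rho^{1/2}S^{-1},\qquad Y=(S-W)D.$$
The diagonal matrix $D$ satisfies
$$\|D\|_2\le\frac1d,\qquad\|D\|\le\frac1{2\sqrt{nd}},\qquad\|\rho D\|_2\le\|\rho^{1/2}D\|\le\frac1n,\qquad\operatorname{tr}DSD\le\frac1d.\tag{10}$$

*Step 1: a Gaussian model for $W_d$.* Tilt the law of a standard Gaussian $d\times d$ matrix $Z$ by the density $|\operatorname{tr}\rho^{1/2}Z|^{2n}/n!$. The substitution used in (4) shows that $ZZ^*$ then has Laplace transform $(\det\Xi)^d(\operatorname{tr}\Xi\rho)^n$. By Lemma 4.1(i), it has the law of $W_d$.

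The tilt affects only the coordinate of $Z$ along the unit vector $\rho^{1/2}$, whose squared modulus becomes $\Gamma\sim\mathrm{Gamma}(n+1)$. After removing a global phase, we may therefore write, in law,
$$W_d=ZZ^*,\qquad Z=Z_0+\delta\rho^{1/2},\qquad Z_0=\sqrt n\rho^{1/2}+G.$$
Here $G$ is standard Gaussian, and $\delta=\sqrt\Gamma-\sqrt n-\operatorname{tr}\rho^{1/2}G$ satisfies $\mathbb E|\delta|^4\le C$. We will use the standard bounds $\mathbb E\|G\|^4\le Cd^2$ and $\mathbb P(\|G\|>C\sqrt d)\le e^{-d}$.

*Step 2: fluctuations of $W_d$.* Put $U=W_d-S$ and $U_0=Z_0Z_0^*-S$. For a random matrix $X$, write $[X]=(\mathbb E\|X\|_2^2)^{1/2}$. By (10),
$$\|(U-U_0)D\|_2\le\frac{2\sqrt n|\delta|+|\delta|^2}n+\frac{2|\delta|\,\|G\|}d,$$
so $[(U-U_0)D]\le C\varepsilon^2$ by (9). The entries of $U_0$ are centered, with $\mathbb E|(U_0)_{ij}|^2=np_i+np_j+d$. Hence
$$[PU_0D]^2=\sum_{i,j\le r}\frac{(np_i+np_j+d)\,p_j}{(np_j+d)^2}\le\frac n{d^2}+\frac rd\le C\varepsilon^4 .$$
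With $P^\perp=I-P$ and $T=P^\perp GZ_0^*D$, we also have
$$P^\perp U_0D=T+\sqrt nP^\perp\rho^{1/2}G^*D,\qquad[\sqrt n\rho^{1/2}G^*D]^2\le n/d^2 .$$
Since $PT=0$, these estimates give
$$[UD-T]\le C\varepsilon^2,\qquad[PUD]\le C\varepsilon^2.\tag{11}$$

The matrix $Z_0^*D$ depends only on $PG$. Given $PG$, the matrix $T^*T$ is thus a complex Wishart matrix on the range of $P$, with $d-r$ degrees of freedom and covariance $\Sigma=DZ_0Z_0^*D=DSD+DU_0D$. In particular,
$$\mathbb E\big[\|T^*T-(d-r)\Sigma\|_2^2\,\big|\,PG\big]=(d-r)(\operatorname{tr}\Sigma)^2 .$$
As $\mathbb E\operatorname{tr}\Sigma\le1/d$, we obtain $[T]\le1$ and $\mathbb E\|T^*T-(d-r)\Sigma\|_1\le\sqrt{r/d}$. Now
$$DU^2D-d\,DSD\le(DU^2D-T^*T)+(T^*T-(d-r)\Sigma)+d\,DU_0D .$$
The expected trace norms of the three terms are at most $[UD-T]([UD]+[T])$, $\sqrt{r/d}$ and $[PU_0D]$, respectively. Therefore
$$\mathbb E\operatorname{tr}(DU^2D-d\,DSD)_+\le C\varepsilon^2.\tag{12}$$

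*Step 3: from $W_d$ to $W$.* Given $(\ell,W)$, the matrix $V=W_d-W-(d-\ell)I$ has mean zero, and $V^2$ has mean $d(d-\ell)I$. Since $U-(d-\ell)I=(W-S)+V$, it follows that
$$(W-S)^2=\mathbb E\big[U^2-2(d-\ell)U\,\big|\,\ell,W\big]-\ell(d-\ell)I .$$
Drop the last term, multiply by $D$ on both sides, and apply Jensen's inequality. Using $d\|DUD\|_1\le\|PUD\|_2$ together with (11) and (12), we get
$$\mathbb E\operatorname{tr}(Y^*Y-d\,DSD)_+\le C\varepsilon^2.\tag{13}$$

*Step 4: the estimator.* Since $P\rho^{1/2}=Y+WD$ and $WD^2W\le\|DWD\|\,W$, we have
$$\rho\le P\rho+\frac{\varepsilon\gamma}dI\le(1+\varepsilon)YY^*+\frac2\varepsilon\|DWD\|\,W+\frac{\varepsilon\gamma}dI.\tag{14}$$
By (10), $\|DZ\|\le(\sqrt n+|\delta|)/n+\|G\|/(2\sqrt{nd})$. Combine this with Lemma 4.1(ii), Lemma 4.1(iii) and Chebyshev's inequality. Outside an event of probability at most $C\varepsilon$,
$$\|DWD\|\le\|DW_dD\|\le C/n,\qquad\ell\le4\sqrt n,\qquad\operatorname{tr}W\le2(n+d\ell)\le Cd\sqrt n .$$
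When these bounds hold, (9) gives $\frac2\varepsilon\|DWD\|\operatorname{tr}W\le C_0\varepsilon^{-5}=C_0\varepsilon\gamma$ for a universal constant $C_0$. We output
$$\sigma=C_0\varepsilon\,\frac W{\operatorname{tr}W}+(1-C_0\varepsilon)\frac Id .$$
On the same event, (14) gives $\rho-\gamma\sigma\le(1+\varepsilon)(YY^*-bI)$, where $b=\frac{1-(C_0+1)\varepsilon}{1+\varepsilon}\cdot\frac\gamma d$. The matrices $YY^*$ and $Y^*Y$ have the same spectrum, so (13) yields
$$\mathbb E\,E_\gamma(\rho\|\sigma)\le(1+\varepsilon)\sum_{i=1}^d\Big(\frac{dp_i}{np_i+d}-b\Big)_++C\varepsilon .$$
At most $1/b$ terms are positive, so replacing $b$ by $\gamma/d$ changes the sum by at most $C\varepsilon$. Suppose that $j$ terms remain positive after this replacement. The map $p\mapsto dp/(np+d)$ is concave and increasing, so these terms sum to at most $jd/(n+jd)-j\gamma/d\le\Psi$. ∎

### 4.2 Proof of Theorem 3.2

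Given a prior on $\rho$, define $K_\sigma=\mathbb E[E_\gamma(\rho\|\sigma)\rho^{\otimes n}]$. The Bayes risk of a POVM $\Lambda$ is $\int\operatorname{tr}(K_\sigma\Lambda(d\sigma))$. Every estimator therefore has Bayes risk at least $c$, provided that
$$K_\sigma\ge c\,\mathbb E[\rho^{\otimes n}]\quad\text{for every state }\sigma.\tag{15}$$
For mixed states, we verify (15) with the following result.

**Lemma 4.3** (Barthe and Cordero-Erausquin, 2022, Theorem 1). *Let $G$ be a standard complex Gaussian vector. Let $f$ and $g$ be continuous plurisubharmonic functions of polynomial growth, with $f(e^{i\omega}z)=f(z)$ for all real $\omega$. Then $\mathbb E[f(G)g(G)]\ge\mathbb Ef(G)\,\mathbb Eg(G)$.*

**Proof of (a).** The term $r=0$ of $\Psi$ is trivial, so fix $1\le r\le d$ and put $N=n+rd$. We use the induced prior of Życzkowski and Sommers (2001), namely $\rho=GG^*/\|G\|_2^2$ for a standard Gaussian $d\times r$ matrix $G$. Fix a state $\sigma$ and a vector $v\in(\mathbb C^d)^{\otimes n}$, and set
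$$f(G)=v^*(GG^*)^{\otimes n}v,\qquad g(G)=\operatorname{tr}(GG^*/N-\gamma\sigma)_+ .$$
The function $f$ is a sum of squared moduli of homogeneous holomorphic polynomials, so it is plurisubharmonic and phase invariant. By (2), $g$ is a maximum of convex quadratics, so it is convex and hence plurisubharmonic. Taking $Q$ in (2) to be the projector onto the range of $G$, for which $\mathbb EQ=(r/d)I$, gives
$$\mathbb Eg\ge\frac{rd}N-\frac{r\gamma}d .$$

If $\mathbb Ef=0$, both sides of (15) vanish at $v$. Otherwise, let $\mathbb E_f$ denote expectation under the Gaussian law tilted by $f/\mathbb Ef$. Since $f=\|G\|_2^{2n}\,v^*\rho^{\otimes n}v$, under the tilted law $\|G\|_2^2$ is $\mathrm{Gamma}(N)$, and
$$\mathbb E_fE_\gamma(\rho\|\sigma)=\frac{v^*K_\sigma v}{v^*\mathbb E[\rho^{\otimes n}]v}.$$
Subadditivity gives $g\le E_\gamma(\rho\|\sigma)+(\|G\|_2^2/N-1)_+$, and the last term has tilted mean at most $1/(2\sqrt N)$. By Lemma 4.3, $\mathbb E_fg\ge\mathbb Eg$. Hence (15) holds with
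$$c=\frac{rd}{n+rd}-\frac{r\gamma}d-\frac1{2\sqrt{n+d}} .$$
Maximizing over $r$ completes the proof. ∎

**Proof of (b).** Take $\rho=\psi\psi^*$ with $\psi$ uniform. Work in an eigenbasis of $\gamma\sigma$, with eigenvalues $a_1\ge\dots\ge a_d$, and put $w_i=|\psi_i|^2$. The matrix $\psi\psi^*-\gamma\sigma$ has at most one positive eigenvalue. For $u>0$, it follows that
$$E_\gamma(\psi\psi^*\|\sigma)>u\iff\psi\psi^*\not\le\gamma\sigma+uI\iff\sum_i\frac{w_i}{a_i+u}>1.\tag{16}$$
The loss thus depends only on $w$. Averaging over the phases of $\psi$ shows that $K_\sigma$ and $\mathbb E[\rho^{\otimes n}]$ are diagonal in the occupation number basis of the symmetric subspace, on which both are supported. At the basis vector with counts $(m_1,\dots,m_d)$, the ratio of their entries is the mean loss under $w\sim\mathrm{Dirichlet}(m_1+1,\dots,m_d+1)$.

Generate this law by cutting $[0,1]$ at $n+d-1$ independent uniform points and giving $m_i+1$ of the pieces to coordinate $i$. Reassigning a piece to coordinate $1$ can only decrease the sum in (16). The ratio is therefore smallest for the counts $(n,0,\dots,0)$.

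For these counts, $\psi$ has density proportional to $|\psi_1|^{2n}$, and $B=1-w_1\sim\mathrm{Beta}(d-1,n+1)$. This law is invariant under the unitaries that fix $e_1$. By convexity, averaging $\sigma$ over these unitaries does not increase the mean loss. The average is $\sigma_\beta=\beta e_1e_1^*+(1-\beta)I/d$ for some $\beta\in[0,1]$.

Thus (15) holds with $c=\min_\beta\mathbb E\,E_\gamma(\psi\psi^*\|\sigma_\beta)$, where the expectation is under this last law. The loss in this expression depends only on $B$. Hayashi's measurement with the minimizing $\beta$ therefore has risk exactly $c$ at every pure state, and so it is minimax.

Finally, write $\psi=\sqrt{1-B}\,e_1+\sqrt B\,v$ up to a phase, with $v$ a unit vector orthogonal to $e_1$. The unit vector $x=(e_1+\sqrt{d-1}\,v)/\sqrt d$ satisfies $x^*\sigma_\beta x=1/d$ for every $\beta$. Taking $Q=xx^*$ in (2) gives (3). ∎

**Proof of Corollary 3.1.** Put $\alpha'=n\gamma/d^2$. Then $\Psi$ is the maximum of $z/(\alpha'+z)-z$ over a grid of mesh $\gamma/d$ in $[0,\gamma]$. Over all $z\ge0$, the maximum is $(1-\sqrt{\alpha'})_+^2$, attained at $z=(\sqrt{\alpha'}-\alpha')_+$. The first case now follows from Theorems 3.1(c) and 3.2(a).

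Let $\alpha>1$. Fix $\theta>1$ so large that $\eta\alpha>1$, and apply Lemma 4.2 with $k=\lceil d/\theta^2\rceil$ and $y=1/(\eta\alpha)$. Since $n/k^2\to0$, Lemma 4.1(iii) gives $d^{-1}\log\mathbb P(\ell>k)\to-\infty$ uniformly in $\rho$. Also $\kappa(\gamma-1)/(d-1)\sim\eta\alpha d$. With (5), we obtain
$$\limsup\frac1d\log R_\gamma(d,n)\le\frac1\theta-\eta\alpha+\log(\eta\alpha)+1 .$$
Letting $\theta\to\infty$ gives the upper bound.

For the lower bound, restrict (3) to $B\in[\frac{\gamma+1}{d-1},\frac{\gamma+2}{d-1}]$, where the positive part is at least one. At a point $z$ of this interval we have $z\to0$ and $nz\sim\alpha d$. The density of $B$ there is at least
$$\frac{(nz)^{d-2}}{(d-2)!}(1-z)^n=e^{(1+\log\alpha-\alpha+o(1))d},$$
and the interval has length $1/(d-1)$. This gives the matching bound. ∎

**Proof of Corollary 3.2.** The upper bound is Theorem 3.1(b). For the lower bound, note that
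$$\frac1d\big(\sqrt{1-z}+\sqrt{(d-1)z}\big)^2=\sin^2\big(\arcsin d^{-1/2}+\arcsin\sqrt z\big).$$
This function equals $\gamma/d$ at $z=1-F\in(0,1)$, and its derivative there is positive. On the interval $[1-F+1/n,\,1-F+2/n]$, the positive part in (3) is therefore of order $1/n$, and the density of $B$ is of order $n^{d-1}F^n$. The interval has length $1/n$, so (3) is at least a constant multiple of $n^{d-3}F^n$. ∎
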